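# Testing for a diffusion component by exact barrier hits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can high-frequency data decide whether a price has a diffusion component when nothing is assumed about the activity of its jumps? If the sampling times are independent of the price, we show that no test is consistent even for all Lévy processes. The answer changes if the price is recorded, without noise, each time it leaves a band whose width is random and of order $\varepsilon$. We retain the diffusion when the price has landed exactly on an upper barrier and exactly on a lower barrier. For every $\varepsilon$, this test has power exactly one against all pure jump Lévy processes and their continuous time changes. The same holds for Itô semimartingales satisfying a time-uniform integral condition, which puts no upper bound on jump activity. If the volatility is bounded below on some time interval, and the drift and jump tails are dominated there, the size is exponentially small in $\varepsilon^{-2}$. At every Lévy process with a diffusion component, no test with the same power has smaller size. The main tool is an extension to semimartingales of the necessary half of Vigon's creeping criterion.

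## 1. Introduction

Pure jump models of asset prices rest on the idea that many small jumps can do the work of a Brownian motion. The better they do that work, the harder it is to check the model against data. This leads to a basic question: *can finitely many observations separate a diffusion from small jumps, however active those jumps are?*

To state the problem, put $\chi_u(x)=(-u)\vee x\wedge u$ and let the price be an Itô semimartingale,

$$
Y_t=Y_0+\int_0^t b_s\,ds+\int_0^t\sqrt{c_s}\,dW_s+\int_0^t\!\!\int\chi_1(x)(\mu-\nu)(ds,dx)+\int_0^t\!\!\int(x-\chi_1(x))\,\mu(ds,dx).
\tag{1.1}
$$

Here $\mu$ is the jump measure and $\nu(dt,dx)=dt\,F_t(dx)$ is its compensator. We assume neither a Markov structure nor independence between the terms. On a fixed interval $[0,T]$ we test

$$
H_0:\ \int_0^T c_t\,dt>0\qquad\text{against}\qquad H_1:\ \int_0^T c_t\,dt=0 .
$$

Aït-Sahalia and Jacod (2010) and Cont and Mancini (2011) studied this problem with truncated power variations. Their limit theory under $H_0$ needs jumps of finite variation. Jing, Kong and Liu (2012), hereafter JKL, counted small increments and thereby allowed stable-like jumps of any index $\beta<2$. Kong, Liu and Jing (2015) obtained a faster rate and allowed general stochastic volatility, again with stable-like jumps.

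These tests recognize a diffusion by its scaling, and so they weaken as $\beta$ approaches 2. With 23,400 observations, the power reported by JKL is 96% at $\beta=1.5$ and 7% at $\beta=1.9$.

We keep the idea of counting small quantities, but apply it to the *overshoots* at the times when the price leaves a band. The results are as follows.

- Under a time-uniform integral condition on the jumps, exact barrier hits cannot occur on both sides (Theorem 1). The resulting test has power exactly one at every band width, even for jumps of index 2.
- If the volatility is bounded below on an interval, and the drift and jump tails are dominated there, the size is exponentially small (Theorem 2). The coefficients need no smoothness.
- For Lévy processes, the test has the smallest size, at each null process separately, among all tests of power one (Theorem 3). This yields two optimal detection rates (Corollaries 2 and 3).
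- With sampling times independent of the price, no test is consistent for all Lévy processes (Theorem 4).

Passing a level continuously is called *creeping*. It is classical that a Lévy process creeps in both directions if and only if it has a Gaussian part; see Millar (1973), Rogers (1984) and Bertoin (1996, Chapter VI). Vigon (2002) found the integral test for creeping in one direction. These results are the source of our statistic. They rely on the fluctuation theory of processes with stationary independent increments, which is not available for (1.1). We replace it by a supermartingale inequality. To our knowledge, this extension, the test and its optimality are new.

Section 2 introduces the statistic and Section 3 states the main results. Section 4 compares them with other approaches, and Section 5 discusses recording errors. The proofs are in the Appendix.

Throughout, $\bar F_t^+(u)=F_t((u,\infty))$, $\bar F_t^-(u)=F_t((-\infty,-u))$ and $\bar F_t=\bar F_t^++\bar F_t^-$. The same notation is used for other Lévy measures.

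## 2. Test statistics

### 2.1. A motivating example

Start a process at 0 and stop it when it leaves $(-a,a)$.

1. A Brownian motion stops exactly at $a$ or at $-a$.
2. A symmetric $\beta$-stable process always jumps over the barrier. As $\beta\uparrow2$ the overshoot becomes very small, but it is never zero.
3. A stable process with $\beta>1$ and only negative jumps stops exactly at the upper barrier, but jumps over the lower one.

The second case suggests that exact hits remain informative when scaling no longer is. The third shows that exact hits on one side are not enough.

### 2.2. The statistic

Fix $0<\varepsilon\le1/4$. Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. uniform on $[\varepsilon,2\varepsilon]$ and independent of the filtration of $Y$. Put $T_0=0$ and

$$
T_i=\inf\{t>T_{i-1}:|Y_t-Y_{T_{i-1}}|\ge\varepsilon_i\},\qquad \xi_i=Y_{T_i}-Y_{T_{i-1}},\qquad N=\max\{i:T_i\le T\}.
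$$

The data are $(\varepsilon_i,T_i,\xi_i)_{i\le N}$ and $\varepsilon_{N+1}$. Apart from the random widths, this is the scheme of Rosenbaum and Tankov (2011). The randomization prevents a process from aiming at the barrier, for instance by jumps of size exactly $\pm\varepsilon$.

Count the exact hits on each side:

$$
U^\pm=\sum_{i=1}^N I(\xi_i=\pm\varepsilon_i),\qquad U=U^+\wedge U^- .
$$

The decision rule is

$$
\text{reject } H_0 \text{ if and only if } U=0. \tag{2.1}
$$

It needs no critical value and no variance estimate.

## 3. Main results

### 3.1. Model assumptions

Both assumptions describe events, so they may hold on only part of the sample space. The first concerns $H_0$.

**Assumption 1.** Fix constants $0\le t_0<t_1\le T$, $c_0>0$ and $B\ge0$, and a continuous nonincreasing function $G$ on $(0,1]$ with $\int_0^1uG(u)\,du<\infty$. For almost all $t\in[t_0,t_1]$,

$$
c_t\ge c_0,\qquad |b_t|\le B,\qquad \bar F_t(u)\le G(u)\quad(0<u\le1).
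$$

Call this event $\Omega_0$. The tail of every Lévy measure is dominated by some such $G$, so jump activity is not restricted. We write

$$
\eta(\varepsilon)=B\varepsilon+\int_0^1(u\wedge\varepsilon)G(u)\,du ,
$$

which tends to 0 with $\varepsilon$.

For $H_1$ we use the function of Pruitt (1981), which measures how fast $Y$ moves a distance $u$:

$$
h_t(u)=\frac{c_t+\int(x^2\wedge u^2)F_t(dx)}{u^2}+\frac{|b_t(u)|}{u},\qquad b_t(u)=b_t+\int(\chi_u-\chi_1)\,dF_t .
$$

The ratio $\bar F_t^\pm(u)/h_t(u)\in[0,1]$ is the share of that motion due to single jumps of a given sign and of size larger than $u$. With the convention $0/0=1$, set

$$
\phi^\pm(u)=\operatorname*{ess\,inf}_{t\le T}\frac{\bar F_t^\pm(u)}{h_t(u)},\qquad \mathcal I^\pm=\int_0^1\phi^\pm(u)\,\frac{du}{u}.
$$

**Assumption 2.** Either $\mathcal I^++\mathcal I^-=\infty$, or the path of $Y$ on $[0,T]$ has finite variation and a monotone continuous part.

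Call this event $\Omega_1$. The next result shows that the assumption is automatic for pure jump processes with constant characteristics. It restricts only how the characteristics vary in time.

**Proposition 1.** *Assumption 2 holds almost surely in each of the following cases.*

1. *$Y$ is a Lévy process with $c=0$.*
2. *We have $c\equiv0$ and $\sup_{t\le T}|b_t|<\infty$, and for all $t\le T$ and $u\le1$,*
$$
\bar F_t^\pm(u)\ge A^{-1}\bar\Gamma^\pm(Au),\qquad \bar F_t(u)\le A\bar\Gamma(u/A)+g(u).
$$
*Here $A\ge1$, $\int_0^1g<\infty$, and $\Gamma$ is any Lévy measure with $\int(|x|\wedge1)\Gamma(dx)=\infty$. All three may be random.*

Case 2 allows any pure jump Lévy process of infinite variation to be given a stochastic scale and intensity, provided both are positive and bounded away from zero and infinity along each path. A bounded drift and dominated jumps of finite variation may be added. Case 2 also contains the jump model of JKL when $\beta\ge1$ and their remainder has index $\beta'\le\beta$.

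### 3.2. Power and size

Let $\mathcal C^+$ be the set of all values $\sup_{q\le s\le t}Y_s$, where $0\le q\le t\le T$ and $q$ is rational. It contains every level that $Y$ reaches exactly from below. Define $\mathcal C^-$ in the same way with infima.

**Theorem 1.** *Let $Y$ be any Itô semimartingale.*

1. *Almost surely on $\{\mathcal I^+=\infty\}$, the set $\mathcal C^+$ has Lebesgue measure zero. The same holds for $\mathcal I^-$ and $\mathcal C^-$.*
2. *For every $\varepsilon$,*
$$
P(\{U>0\}\cap\Omega_1)=0 .
$$

**Remark 1.** A continuous time change alters the times $T_i$ but not the sequence of increments $\xi_i$. Hence the power is also one against every continuously time-changed pure jump Lévy process. The clock may be singular and may depend on the process.

Some uniformity in time is necessary. A process that follows the third example of Section 2.1 until $T/2$, and its mirror image afterwards, has exact hits on both sides with positive probability.

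**Theorem 2.** *There is an absolute constant $K$ such that, for every $\varepsilon\le1/4$,*

$$
P(\{U=0\}\cap\Omega_0)\le4\exp\Big\{-\frac{c_0(t_1-t_0)}{K\varepsilon^2}\,e^{-56\eta(\varepsilon)/c_0}\Big\}.
$$

The bound is not asymptotic, and it involves the jumps only through $\eta(\varepsilon)$. The volatility may vanish outside $[t_0,t_1]$.

**Corollary 1.** *Put $u_\varepsilon=\varepsilon^{-2}/\log(1/\varepsilon)$ and let $\varepsilon\to0$.*

1. *Suppose that $c$ is càdlàg. Suppose also that, up to each time of a localizing sequence, $b$ is bounded and $\bar F_t\le G$ for some $G$ as in Assumption 1. Then $P(U\le u_\varepsilon,\ \int_0^Tc_t\,dt>0)\to0$.*
2. *The test (2.1) is consistent for every Lévy process.*
3. *If $c\equiv0$ and $\sum_{t\le T}|\Delta Y_t|^r<\infty$ a.s. for some $r<2$, then $P(U\le u_\varepsilon)\to1$.*

Thus the variant that rejects when $U\le u_\varepsilon$ keeps power one on $\Omega_1$. It is also consistent against every pure jump Itô semimartingale of index below 2.

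**Remark 2.** A constant width $\varepsilon$ can be used if one counts pairs of consecutive exact hits of the same sign. Indeed, let $D$ be the countable set consisting of $Y_0$ and the values of $Y$ at its jump times. Every sampled price lies in $D+\varepsilon\mathbb Z$. Two consecutive upper hits therefore place a point $d+m\varepsilon$, with $d\in D$ and $m\ne0$, in $\mathcal C^+$. By Fubini's theorem, the power on $\Omega_1$ is then one for Lebesgue-almost every $\varepsilon$.

### 3.3. Optimality

The rule (2.1) ignores the durations and the sizes of the overshoots. When the jumps are unrestricted, nothing is lost by this.

**Theorem 3.** *Fix $\varepsilon$ and $T$. Consider any test, possibly randomized, based on the data of Section 2.2. Suppose its power is at least $1-\alpha$ against every pure jump Lévy process. Then, for every Lévy process with $c>0$,*

$$
P(\text{the test rejects }H_0)\ \ge\ P(U=0)-2\alpha .
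$$

*In particular, (2.1) has uniformly smallest size, over these processes, among all tests of power one.*

For Lévy processes, finding a detection boundary therefore reduces to counting exact hits. We give two examples.

For $r\in[1,2]$, let $\mathcal P_r(c_0)$ be the class of processes satisfying Assumption 1 almost surely with $[t_0,t_1]=[0,T]$, $B=1$ and some $G$ such that $\int_0^1u^{r-1}G(u)\,du\le1$.

**Corollary 2.** *Let $\rho_\varepsilon=\varepsilon^{2-r}/\log(1/\varepsilon)$ and let $\varepsilon\to0$.*

1. *The size of (2.1) tends to 0 uniformly over $\mathcal P_r(224\rho_\varepsilon)$.*
2. *For any test, the maximal size over $\mathcal P_r(\rho_\varepsilon/12)$ plus the maximal type II error over all pure jump Lévy processes is at least $1/2-o(1)$.*

The case $r=2$ imposes no bound on the activity index. The boundary is much lower in the model that JKL use as their motivating example.

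**Corollary 3.** *Let $Y=\sigma_\varepsilon W+S$, where $S$ is a fixed symmetric $\beta$-stable process independent of $W$, $0<\beta<2$ and $0<\sigma_\varepsilon^2\le\varepsilon^{2-\beta}$.*

1. *If $\sigma_\varepsilon^2/\varepsilon^{2+\beta}\to\infty$, the size of (2.1) tends to 0.*
2. *If $\sigma_\varepsilon^2/\varepsilon^{2+\beta}\to0$, every test as in Theorem 3 has size at least $1-2\alpha-o(1)$.*

Here the number of observations is of order $n=\varepsilon^{-\beta}$. The boundary for $\sigma^2$ is thus $n^{-1-2/\beta}$.

## 4. A review of other approaches

The tests cited in the Introduction use equally spaced observations. At such times a Brownian motion can be approximated in total variation by pure jump processes. Obstructions of this kind to *uniform* inference are known; see Reiß (2013) and, for estimation, Jacod and Reiß (2014). The next result excludes even consistency at each fixed process. Its proof is a diagonal construction in the spirit of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

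**Theorem 4.** *For each $n$, let $Y$ be observed at finitely many times in $[0,T]$, which are deterministic or independent of $Y$. Suppose a sequence of tests satisfies $\limsup_nP(\text{reject }H_0)\le\alpha$ for every Lévy process with $c>0$. Then there is a symmetric pure jump Lévy process with bounded jumps for which $\liminf_nP(\text{reject }H_0)\le\alpha$.*

Together with Corollary 1, this shows that the sampling scheme determines whether the question can be decided at all.

There is a quantitative gain as well. In the model of Corollary 3, let $p$ be the density of $S_1$. We have $|p''|\le Kp$, and $p*\mathcal N(0,v)\le Kp$ for $v\le1$. The heat equation then gives $|p*\mathcal N(0,v)-p|\le Kvp$, so the $\chi^2$ distance is $O(v^2)$. With $n$ equally spaced observations, $v=\sigma^2(T/n)^{1-2/\beta}$. Hence $\sigma^2=o(n^{1/2-2/\beta})$ is undetectable even when the law of $S$ is known. The boundary in Corollary 3 is lower by a factor $n^{3/2}$, and the test does not use that law.

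Exit times have been used before for other purposes.

- Fukasawa (2010) and Vetter and Zwingmann (2017) prove central limit theorems for realized variance, respectively without jumps and with finitely many jumps.
- Rosenbaum and Tankov (2011) estimate the clock and the activity index of a time-changed Lévy process. They use continuous functions of the rescaled increments and assume a stable scaling limit. Our statistic is discontinuous and needs no scaling limit.
- Jones and Rolls (2009) use crossings to test a different hypothesis, namely that the price is a continuous local martingale.

## 5. Discussion of recording errors

Only finitely many values are stored, but the price must be watched continuously to trigger the recording. Exact hits also require exact values. The second requirement can be relaxed by treating every overshoot of at most $\delta$ as a hit. This can only increase $U$, so Theorem 2 still holds. For the power we have the following bound.

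**Proposition 2.** *Suppose that $\phi^+\ge\phi$ almost surely, for a deterministic Borel function $\phi\ge0$. There is an absolute constant $K$ such that, for $0<\delta<\varepsilon$,*

$$
P\big(0\le\xi_i-\varepsilon_i\le\delta\text{ for some }i\le N\big)\le K\,E(N+1)\exp\Big\{-\frac1K\int_\delta^\varepsilon\phi(u)\,\frac{du}u\Big\}.
$$

Suppose that $\phi$ is bounded below near 0, as it is for symmetric stable jumps, and that $EN=O(\varepsilon^{-2})$. Then a precision $\delta=\varepsilon^\varpi$ suffices for large enough $\varpi$. The required $\varpi$ depends on the jumps, so uniformity over all jump measures is a feature of exact recording. We make no claim for prices contaminated by additive microstructure noise.

## Appendix

Below, $K$ is a finite constant that may change from line to line, and $\|\cdot\|$ is the total variation norm. For a process started at 0, let $M_t=\sup_{s\le t}Y_s$ and $R=M-Y$, and let $M^c$ be the continuous part of $M$. Define

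$$
\Lambda_t(u)=M_t^c+\sum_{s\le t}(\Delta M_s\wedge u),\qquad H_t(u)=\int_0^tI(R_s<u)\,h_s(u)\,ds .
$$

The range of $M$ on $[0,t]$ has Lebesgue measure $M_t^c$. The set of levels in $(0,M_t]$ that $M$ passes with overshoot at most $u$ has measure $\Lambda_t(u)$.

For $u\le v\le2u$ we have $|b_t(v)-b_t(u)|\le u\bar F_t(u)\le u^{-1}\int(x^2\wedge u^2)F_t(dx)$. It follows that

$$
h_t(u)\le8h_t(v),\qquad u\le v\le2u. \tag{A.1}
$$

### A.1. Proof of Theorem 1

The key lemma says that the maximum cannot advance in small steps unless the process spends time close to it.

**Lemma 1.** *There is an absolute constant $K_0\ge1$ such that, for every $u>0$ and every bounded stopping time $\rho$,*

$$
E\exp\{\Lambda_\rho(u)/u-K_0H_\rho(u)\}\le2 .
$$

*Proof.* Fix $w\in C^2(\mathbb R)$ with

$$
\tfrac12\le w\le3,\qquad w=3\text{ outside }(-1,1),\qquad w(0)=1,\qquad w(-x)\ge e^{x\wedge1}\quad(x\ge0).
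$$

The last two properties give $w'(0)\le-1$. Write $\Lambda=\Lambda(u)$, $r_t=R_{t-}/u$ and $\Phi_t=w(R_t/u)e^{\Lambda_t/u}$.

At every jump time,

$$
\Phi_t\le e^{\Lambda_{t-}/u}\,w(r_t-\Delta Y_t/u). \tag{A.2}
$$

If $\Delta M_t=0$, this is an equality. Otherwise $R_t=0$ and $r_t-\Delta Y_t/u=-\Delta M_t/u$, and (A.2) is the last property of $w$.

The measure $dM^c$ is carried by $\{R_-=R=0\}$. Its contribution to Itô's formula for $\Phi$ is therefore $u^{-1}e^{\Lambda/u}(w'(0)+1)\,dM^c\le0$.

Combining these two facts, $\Phi$ is the sum of a local martingale, a nonincreasing process and $\int e^{\Lambda_{t-}/u}a_t\,dt$, where

$$
a_t=-\frac{b_t(u)}uw'(r_t)+\frac{c_t}{2u^2}w''(r_t)+\int\Big[w\Big(r_t-\frac xu\Big)-w(r_t)+w'(r_t)\frac{\chi_u(x)}u\Big]F_t(dx).
$$

The bracket is bounded in absolute value by $K(x^2/u^2\wedge1)$, so $|a_t|\le Kh_t(u)$. If $r_t\ge1$, then $w$ is maximal at $r_t$ and both derivatives vanish, so $a_t\le0$. Since $w\ge1/2$, we obtain

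$$
a_t\le K_0\,w(r_t)\,I(r_t<1)\,h_t(u).
$$

Hence $\Phi e^{-K_0H(u)}$ is a nonnegative supermartingale started at 1. Using $w\ge1/2$ once more gives the lemma. ∎

*Proof of part 1.* By Lemma 1,

$$
P\big(2^kM_T^c-K_0H_T(2^{-k})>k\big)\le2e^{-k}.
$$

The Borel–Cantelli lemma gives $\liminf_k2^{-k}H_T(2^{-k})\ge M_T^c/K_0$ a.s. By (A.1), $H_T(u)\ge H_T(2^{-k})/8$ for $2^{-k}\le u\le2^{1-k}$. Therefore

$$
\liminf_{u\to0}uH_T(u)\ge\frac{M_T^c}{8K_0}\qquad\text{a.s.} \tag{A.3}
$$

The process $\sum_{s\le t}(\Delta M_s\wedge1)$ is finite and has bounded jumps, so its compensator is a.s. finite. At time $T$ this compensator equals

$$
\int_0^T\!\!\int_{R_t}^{R_t+1}\bar F_t^+(u)\,du\,dt\ \ge\ \int_0^1\!\!\int_0^TI(R_t<u)\bar F_t^+(u)\,dt\,du\ \ge\ \int_0^1\phi^+(u)H_T(u)\,du .
$$

By (A.3), the last integral is infinite on $\{M_T^c>0,\ \mathcal I^+=\infty\}$. So this event is null.

Now apply the argument to $(Y_{q+t}-Y_q)_{t\le T-q}$ for each rational $q<T$. Shortening the time interval can only increase $\phi^+$. Thus, a.s. on $\{\mathcal I^+=\infty\}$, the set $\mathcal C^+$ is a countable union of null sets. Replacing $Y$ by $-Y$ treats $\mathcal C^-$.

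*Proof of part 2.* Suppose first that the path has finite variation and a nonincreasing continuous part. For each running maximum, $dM\le(dY)^+$, and the latter measure is purely atomic. So $\mathcal C^+$ is null. The nondecreasing case is symmetric. Together with part 1, this shows that a.s. on $\Omega_1$ at least one of $\mathcal C^\pm$ is null.

If $T_i\le T$ and $\xi_i=\varepsilon_i$, then $Y_{T_{i-1}}+\varepsilon_i$ is the maximum of $Y$ over $[q,T_i]$ for any rational $q\in(T_{i-1},T_i)$. Hence this level belongs to $\mathcal C^+$. Given the whole path and $\varepsilon_1,\dots,\varepsilon_{i-1}$, the level has a density. So $U^+=0$ a.s. on the event that $\mathcal C^+$ is null, and likewise for $U^-$. ∎

### A.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* A Lévy process of finite variation has a linear continuous part. A Lévy process of infinite variation with $c=0$ falls under case 2. So it suffices to treat case 2.

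Put $D(u)=\int_0^1(v\wedge u)\bar\Gamma(v)\,dv$. Then $D$ is nondecreasing and $D(u)/u$ is nonincreasing. Moreover $D(u)/u\to\infty$ as $u\to0$. We claim that

$$
\int_0^1\frac{v\bar\Gamma(v)}{D(v)}\,dv=\infty. \tag{A.4}
$$

If not, choose $a>0$ such that the integral over $(0,a)$ is at most $1/4$. For $u<a$, the two monotonicity properties give

$$
\int_0^uv\bar\Gamma(v)\,dv\le\frac{D(u)}4,\qquad u\int_u^a\bar\Gamma(v)\,dv\le\frac{D(u)}4 .
$$

Hence $D(u)\le D(u)/2+u\int_a^1\bar\Gamma$. Then $D(u)/u$ is bounded, a contradiction.

For $u\le1/A$ we have

$$
u^2h_t(u)\le u|b_t|+2\int_0^1(v\wedge u)\bar F_t(v)\,dv\le A'D(u)\le A'D(Au),
$$

where $A'$ is finite and does not depend on $t$ or $u$. The second inequality uses the upper bound on $\bar F_t$ and the fact that $u\le D(u)/D(1)$. Therefore

$$
\phi^+(u)+\phi^-(u)\ge\frac{u^2\bar\Gamma(Au)}{AA'D(Au)},
$$

and (A.4) gives $\mathcal I^++\mathcal I^-=\infty$. ∎

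*Proof of Proposition 2.* Condition on the past at $T_{i-1}\le T$ and on $\varepsilon_1,\dots,\varepsilon_{i-1}$, and restart the process there. Let $\rho$ be the first time at which $M\ge2\varepsilon$ or the horizon is reached. Put $\ell(u)=E\Lambda_\rho(u)$, so that $\ell(u)\le2\varepsilon+u$.

The density of $\varepsilon_i$ is at most $1/\varepsilon$. So the conditional probability of $\{i\le N,\ 0\le\xi_i-\varepsilon_i\le\delta\}$ is at most $\ell(\delta)/\varepsilon$.

Lemma 1 and Jensen's inequality give $\ell(u)\le u+K_0u\,EH_\rho(u)$. The function $\ell$ is concave. By compensation and (A.1), for almost all $u\le\varepsilon$,

$$
\ell'(u)=E\int_0^\rho\bar F_t^+(R_t+u)\,dt\ \ge\ \tfrac18\,\phi(2u)\,EH_\rho(u).
$$

Hence $u\ell'(u)\ge\phi(2u)(\ell(u)-u)/(8K_0)$. Since $\phi\le1$, the function $m(u)=\ell(u)+u$ satisfies

$$
um'(u)\ge\frac{\phi(2u)}{8K_0}\,m(u).
$$

Integrating from $\delta$ to $\varepsilon$ yields

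$$
\ell(\delta)\le4\varepsilon\exp\Big\{-\frac1{8K_0}\int_{2\delta}^{2\varepsilon}\phi(u)\,\frac{du}u\Big\}.
$$

The last integral is at least $\int_\delta^\varepsilon\phi(u)\,du/u-\log2$. Finally, sum over $i$ and use $\sum_iP(T_{i-1}\le T)=E(N+1)$. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

Write $\eta=\eta(\varepsilon)$.

**Lemma 2.** *Suppose that the bounds of Assumption 1 hold at almost all times. Let $a\in[\varepsilon,2\varepsilon]$, and let $\tau$ be the exit time of $Y$ from $(-a,a)$.*

1. *For any starting point in $(-a,a)$, we have $E\tau\le K\varepsilon^2c_0^{-1}e^{32\eta/c_0}$ with $K$ absolute.*
2. *If $Y_0=0$, then $P(Y_\tau=a)$ and $P(Y_\tau=-a)$ are both at least $\frac12e^{-24\eta/c_0}$.*

*Proof.* (1) Let $Y'$ be $Y$ with its jumps of absolute size larger than $2a$ removed. Then $Y'=Y$ before $\tau$, and $|Y'|\le3a$ up to and including $\tau$. Further, $Y'$ is a local martingale plus a drift $\int b_t'\,dt$ with

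$$
a|b_t'|\le aB+2a^2G(2a)+a\int_{2a}^1G\le aB+\int_0^1(u\wedge2a)G(u)\,du\le4\eta .
$$

Let $\theta=(1+8\eta/c_0)/a$. By convexity, the drift of $e^{\theta Y'}$ before $\tau$ is at least

$$
\big(c_0\theta^2/2-|b_t'|\theta\big)e^{\theta Y'_t}\ \ge\ \frac{c_0}{2a^2}\,e^{-\theta a}.
$$

Optional stopping gives $E\tau\le2a^2c_0^{-1}e^{4\theta a}$, which is the stated bound.

(2) For $y\in[-a,a)$ write $s=a-y\in(0,1]$, and define

$$
\gamma(s)=\frac2{c_0}\Big(B+2sG(s)+\int_s^1G\Big),\qquad \Theta(y)=\exp\int_s^{2a}\gamma,\qquad f(y)=s\int_{-a}^y\frac{\Theta(x)}{(a-x)^2}\,dx .
$$

Since $\Theta$ is nondecreasing, $0\le f\le\Theta$. Differentiation gives

$$
f'=\frac{\Theta-f}s\in\Big[0,\frac\Theta s\Big],\qquad f''=\frac{\gamma(s)\,\Theta}s .
$$

Moreover $f(0)\ge1/2$, and $f\le\exp\int_0^{2a}\gamma\le e^{24\eta/c_0}$.

Put $f(a)=f(a-)$, and $f=0$ outside $[-a,a]$. The extended function is convex on $(-\infty,a]$ and upper semicontinuous on $\mathbb R$.

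Fix $y\in(-a,a)$ and consider $f(y+x)-f(y)-\chi_1(x)f'(y)$.

- For $-1\le x\le s$ it is nonnegative, by convexity.
- For $x<-1$ it is at least $-f(y)$.
- For $x>s$ it equals $-f(y)-(x\wedge1)f'(y)$.

Since $\int_{x>s}(x\wedge1)F_t(dx)\le sG(s)+\int_s^1G$, the drift of $f(Y)$ at $y$ is at least

$$
\frac{c_0}2f''-G(s)f-\Big(B+sG(s)+\int_s^1G\Big)f'\ \ge\ \frac\Theta s\Big(\frac{c_0\gamma(s)}2-B-2sG(s)-\int_s^1G\Big)=0 .
$$

Let $\tau_k$ be the exit time from $(-a,a-1/k)$. The function $f$ is $C^2$ on the closure of this interval. So Itô's formula applies up to $\tau_k$, with the final jump accounted for by its compensator. Thus $f(Y_{t\wedge\tau_k})$ is a bounded submartingale, and $Ef(Y_{\tau_k})\ge1/2$.

By quasi-left-continuity, $\tau_k\uparrow\tau$ and $Y_{\tau_k}\to Y_\tau$ a.s. Upper semicontinuity now gives

$$
\tfrac12\le Ef(Y_\tau)\le e^{24\eta/c_0}P(Y_\tau=a).
$$

The lower barrier is treated by symmetry. ∎

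*Proof of Theorem 2.* Condition on all the widths. Let $\rho$ be the infimum of those $t\ge t_0$ for which the bounds of Assumption 1 fail on a subset of $[t_0,t]$ of positive measure. After $\rho\wedge t_1$, continue $Y$ as an independent Brownian motion with variance $c_0$. On $\Omega_0$ this does not change the path on $[0,t_1]$. We may therefore assume that the bounds hold on $[t_0,\infty)$.

Lemma 2 then applies conditionally at any stopping time after $t_0$. Part 1 bounds the mean remaining length of the current step and the mean length of each later step. By part 2, each later step ends in an exact upper hit with conditional probability at least $\frac12e^{-24\eta/c_0}$. So the conditional mean waiting time for the next exact upper hit is at most

$$
m=K\varepsilon^2c_0^{-1}e^{56\eta/c_0}. \tag{A.5}
$$

By Markov's inequality, each interval of length $2m$ contains such a hit with conditional probability at least $1/2$. Hence $[t_0,t_1]$ contains none with probability at most $2^{-\lfloor(t_1-t_0)/(2m)\rfloor}$. Adding the same bound for lower hits proves the theorem. ∎

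*Proof of Corollary 1.* Up to a null set, $\{\int_0^Tc_t\,dt>0\}$ is covered by countably many events of the form $\Omega_0$. For each of them, (A.5) and Markov's inequality give

$$
P(\{U\le u_\varepsilon\}\cap\Omega_0)\le\frac{2(u_\varepsilon+1)m}{t_1-t_0}\to0 .
$$

This proves part 1. Part 2 follows from part 1, Proposition 1 and Theorem 1.

For part 3 we may take $r\in(1,2)$. By Lépingle (1976), a semimartingale with no continuous martingale part and with $\sum|\Delta Y|^r<\infty$ has finite $r$-variation $V_r$. Then $U\le N\le\varepsilon^{-r}V_r=o(u_\varepsilon)$. ∎

### A.4. Proof of Theorem 3

We show that the Brownian part can be replaced by negative jumps without materially changing the data, as long as no exact lower hit occurs. Let $\psi$ be any measurable function of the data with values in $[0,1]$.

**Lemma 3.** *Let $Y$ be a Lévy process with $c>0$ and Lévy measure $F$. Let $Y^k$ be Lévy processes with Lévy measures $F^k$. Assume that:*

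1. *the law $p_t^k$ of $Y_t^k$ converges in total variation to the law $p_t$ of $Y_t$, for every $t>0$;*
2. *for each $\delta>0$, we have $F^k\ge F$ on $\{|x|>\delta\}$ for all large $k$;*
3. *$\lim_{\delta\to0}\limsup_kP^k(0<\xi_1-\varepsilon_1\le\delta)=0$.*

*Then $E[\psi;U^-=0]\le\limsup_kE^k[\psi;U^-=0]$.*

*Proof.* Write $P_a$ and $P_a^k$ for the laws given $\varepsilon_1=a$, and $(\tau,\xi)=(T_1,\xi_1)$. By condition 1, $Y^k\to Y$ in law in the Skorokhod space. For all but countably many $a$, the exit time and exit position are a.s. continuous functionals of the limiting path; see Jacod and Shiryaev (2003, Sections VI.2, VI.3 and VII.3). For such $a$, the triple $(\tau,\xi,Y_t)$ converges in law for each $t$.

*Exits with an overshoot.* Let $q_t=P_a(Y_t\in\cdot\,,\ \tau>t)$, and define $q_t^k$ likewise. By the Markov property,

$$
\|q_t^k-q_{t-s}^k*p_s^k\|=P_a^k(t-s<\tau\le t),
$$

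and the same identity holds for $Y$. If $t-s$ is not an atom of $\tau$, then $q^k_{t-s}\to q_{t-s}$ weakly. Since $p_s$ has a density, $q_{t-s}^k*p_s^k\to q_{t-s}*p_s$ in total variation. Letting $s\to0$ shows that $\|q_t^k-q_t\|\to0$ for almost every $t$.

By compensation, the law of $(\tau,\xi)$ on $\{|\xi|>a\}$ is the image of

$$
I(|y+x|>a)\,dt\,q_t(dy)\,F(dx)
$$

under $(t,y,x)\mapsto(t,y+x)$. First restrict to $t\le1/\delta$ and $|x|>\delta$, use condition 2, and then let $\delta\to0$. This shows that, on $\{|\xi|>a\}$, the positive part of the law of $(\tau,\xi)$ under $P_a$ minus its law under $P_a^k$ has mass tending to 0.

*Exact upper exits.* The portmanteau theorem gives

$$
\limsup_kP_a^k(\xi=a)\le P_a(\xi=a)\le\liminf_kP_a^k(0<\xi<a+\delta).
$$

Integrate over $a$ and use condition 3. It follows that $P_a^k(\xi=a)\to P_a(\xi=a)$ in $L^1(da)$. Pass to a subsequence along which the convergence holds for almost every $a$.

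For such $a$, the measures $\lambda^k=P_a^k(\tau\in\cdot\,,\ \xi=a)$ converge weakly to $\lambda=P_a(\tau\in\cdot\,,\ \xi=a)$. Indeed, the total masses converge, and the portmanteau inequality holds for closed sets.

To upgrade this to total variation, apply the Markov property at times $t$ and $t+s$:

$$
\|\lambda^k(\cdot+s)-\lambda^k\|\le\|p_{t+s}^k-p_t^k\|+4P_a^k(\tau\le t+s).
$$

The upper limit of the right side is at most $\|p_{t+s}-p_t\|+4P_a(\tau\le t+s)$. The same quantity bounds $\|\lambda(\cdot+s)-\lambda\|$. It is uniformly small for $s\le s_0$ if first $t$ and then $s_0$ are chosen small.

Hence $\lambda$, and $\lambda^k$ for large $k$, are close in total variation to their convolutions with the uniform law on $[-s_0,0]$. These convolutions converge in total variation. Therefore $\|\lambda^k-\lambda\|\to0$.

*The whole sample.* Let $\Pi$ be the law of $(\varepsilon_1,T_1,\xi_1)$ restricted to $\{\xi_1\ne-\varepsilon_1\}$, and define $\Pi_k$ likewise. We have shown that $\|(\Pi-\Pi_k)^+\|\to0$. The same then holds for $n$-fold products.

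The steps are i.i.d., so

$$
E[\psi;U^-=0]=\sum_{n\ge0}\int I(T_n\le T)\Big[\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\psi(\zeta,a)\,P_a(\tau>T-T_n)\,da\Big]\,\Pi^{\otimes n}(d\zeta),
$$

where $\zeta$ denotes the first $n$ steps. The same formula holds for $Y^k$. For almost every $a$ we have $\liminf_kP_a^k(\tau>t)\ge P_a(\tau>t)$ for all $t$. Fatou's lemma completes the proof. ∎

*Proof of Theorem 3.* Let $\psi$ be the probability that the test retains $H_0$. Then $E\psi\le\alpha$ for every pure jump Lévy process.

To check condition 3 of Lemma 3, we use the tightness of $T_1$ and the bound

$$
P^k(0<\xi_1-\varepsilon_1\le\delta,\ T_1\le t)\le\varepsilon^{-1}E^k\sum_{s\le t}(\Delta M_s\wedge\delta). \tag{A.6}
$$

*Step 1: $F$ is finite.* Write $Y=\sqrt c\,W+Z$, where $Z$ is a compound Poisson process with drift. Let $Y^k=S^k+Z$. Here $S^k$ is an independent stable process with only negative jumps and with $Ee^{\theta S_t^k}=\exp(tc\,\theta^{\beta_k}/2)$ for $\theta\ge0$, where $\beta_k\uparrow2$.

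Condition 1 follows from Fourier inversion and Scheffé's lemma. Condition 2 is clear. Only the jumps of $Z$ can make $M$ jump, so the right side of (A.6) is at most $tF(\mathbb R)\delta/\varepsilon$. Each $Y^k$ is a pure jump process. Lemma 3 therefore gives

$$
E[\psi;U^-=0]\le\alpha. \tag{A.7}
$$

*Step 2: $F$ is arbitrary.* Let $Y^k$ be $Y$ with its compensated jumps of absolute size at most $1/k$ removed. Conditions 1 and 2 hold, the first because of the common Gaussian part.

In checking condition 3 we may also remove the jumps larger than a constant $A\ge1$. This costs at most $t\bar F(A)$ in probability, uniformly in $k$. After that removal, Tanaka's formula bounds the mean local time of $R=M-Y^k$ at time $t$, uniformly in $k$ and in the level. Since $c>0$, the occupation formula gives

$$
E^k\int_0^tI(R_s\in J)\,ds\le K|J|
$$

for every interval $J$. By compensation,

$$
E^k\sum_{s\le t}(\Delta M_s\wedge\delta)\le E^k\int_0^t\!\!\int_{R_s}^{R_s+\delta}\bar F(v)I(v<A)\,dv\,ds\le K\int_0^A(v\wedge\delta)\bar F(v)\,dv .
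$$

This tends to 0 with $\delta$, so condition 3 holds. Each $Y^k$ satisfies (A.7) by Step 1. By Lemma 3, so does $Y$.

By symmetry, $E[\psi;U^+=0]\le\alpha$ as well. Therefore $E\psi\le P(U>0)+2\alpha$. ∎

### A.5. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* On $\mathcal P_r(c_0)$ we have $\eta\le2\varepsilon^{2-r}$. For $c_0=224\rho_\varepsilon$ this gives $e^{-56\eta/c_0}\ge\varepsilon^{1/2}$. Since $c_0\varepsilon^{-3/2}\to\infty$, Theorem 2 proves part 1.

For part 2, take the Lévy martingale with $c=\rho_\varepsilon/12$ and with jumps of size $-5\varepsilon$ at rate $(6\varepsilon)^{-r}$. For small $\varepsilon$ it belongs to $\mathcal P_r(\rho_\varepsilon/12)$. Every jump overshoots the lower barrier.

Between jumps the process has upward drift $d=5\varepsilon(6\varepsilon)^{-r}$. So a step ends in an exact lower hit with probability at most $e^{-2d\varepsilon/c}\le\varepsilon^3$. Orthogonality of martingale increments gives $\varepsilon^2EN\le E(Y_T-Y_0)^2\le K$. Hence

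$$
P(U>0)\le\varepsilon^3E(N+1)\to0 .
$$

By Theorem 3, the size plus twice the maximal type II error is at least $1-o(1)$. ∎

*Proof of Corollary 3.* Rescale space by $\varepsilon$ and time by $\varepsilon^\beta$. The process becomes $vW+S$ with $v=\sigma_\varepsilon\varepsilon^{\beta/2-1}\le1$. The widths become uniform on $[1,2]$, and the horizon becomes $T'=T\varepsilon^{-\beta}$.

The probability that a step ends in an exact upper hit is

$$
p=E\int_0^\infty g_t\,dM_t^c,\qquad g_t=I\Big(1\le M_t\le2,\ \inf_{s\le t}Y_s>-M_t\Big).
$$

We use standard fluctuation theory; see Bertoin (1996, Chapters IV and VI). By symmetry and the Wiener–Hopf factorization, the local time $\mathcal L$ at the maximum can be normalized so that its inverse has Laplace exponent $\sqrt q$. The ladder height process then has drift $v/\sqrt2$.

Thus $M^c=v\mathcal L/\sqrt2$, and excursions from the maximum longer than 1 occur at rate $\pi^{-1/2}$ in local time. The compensation formula gives

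$$
p=v\sqrt{\pi/2}\;EZ,
$$

where $Z$ counts the excursions longer than 1 that start at a time with $g_t=1$.

These excursions all start before the first jump of absolute size larger than 4. Hence $EZ\le K$.

Conversely, $Z\ge1$ if on $[0,4]$ the path stays within $1/10$ of the polygon through $(0,0)$, $(1,3/2)$, $(2,0)$ and $(4,0)$. This happens if $S$ stays within $1/20$ of the polygon and $|W|\le1/20$. That event has positive probability and does not involve $v$. Therefore $p\asymp v$, and the same holds for lower hits.

Uniformly in $v\le1$, the step lengths have bounded mean and exceed 1 with probability bounded below. So the mean waiting time for an exact hit of a given sign is at most $K/v$. Also $EU^+\le p\,E(N+1)\le KvT'$.

Finally, $vT'=T\sigma_\varepsilon\varepsilon^{-1-\beta/2}$. In part 1 this tends to infinity, so $P(U=0)\to0$. In part 2 it tends to 0, so $P(U=0)\to1$ and Theorem 3 applies. ∎

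### A.6. Proof of Theorem 4

Let $J_1,J_2,\dots$ and $W$ be independent. Here $J_k$ is a symmetric compound Poisson process with jumps $\pm\delta_k$ and rate $2^{-k}\delta_k^{-2}$, where $\delta_k\le1$ is to be chosen. Put

$$
Y^0=W,\qquad Y^k=J_1+\dots+J_k+2^{-k/2}W .
$$

Let $P_n^k$ be the law of the $n$th sample from $Y^k$.

Suppose that $\delta_1,\dots,\delta_k$ and $n_0<\dots<n_{k-1}$ have been chosen. Since $Y^k$ has a Gaussian part, there is $n_k>n_{k-1}$ at which the rejection probability under $Y^k$ is at most $\alpha+2^{-k}$.

As $\delta_{k+1}\to0$, the process $J_{k+1}$ converges in law to a Brownian motion with variance $2^{-k-1}$. Convolution with the remaining Gaussian part turns this into convergence in total variation, for any fixed finite set of times. By dominated convergence, the same holds for independent random times. So we can choose $\delta_{k+1}$ such that

$$
\|P_{n_j}^{k+1}-P_{n_j}^k\|\le2^{-k}\qquad\text{for all }j\le k .
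$$

The series $Y=\sum_kJ_k$ converges in $L^2$. Its sum is a symmetric pure jump Lévy process with jumps bounded by 1, and $Y_t^k\to Y_t$ in $L^2$.

Total variation is lower semicontinuous under weak convergence. So the law of the $n_j$th sample from $Y$ is within $2^{1-j}$ of $P_{n_j}^j$. The rejection probability under $Y$ at stage $n_j$ is therefore at most $\alpha+3\cdot2^{-j}$. ∎
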